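# Bargaining and distributed linear programming with adversarial agents

Claude

*Autonomous unpublished manuscript*

**Abstract**— Agents in an exchange network can reach stable and fair outcomes through local interactions, provided that all of them follow the rules. We study what remains possible when some agents send arbitrary messages, and find that the answer changes between coalitions of two and of three. For coalitions of two, we design discrete-time dynamics that tolerate any number of adversarial agents on any graph. After $t$ rounds, the honest agents hold an $O(1/\sqrt t)$-approximate Nash bargaining outcome, with time sharing, of a network in which each adversarial link is replaced by an ordinary agent with a possibly time-varying reservation value. For weights in $[0,1]$, the constant depends only on the maximum degree and a bound on the delays. For coalitions of three, we construct a finite network on which one adversarial agent defeats every round-based protocol without signatures, deterministic or privately randomized. This holds even if only asymptotic optimality away from the adversary is required. In particular, no such protocol solves general linear programs resiliently.

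## I. Introduction

An exchange network describes which groups of agents can cooperate and how much each group can earn. In the dyadic case the groups are pairs. An outcome is stable if no pair gains by deviating, and balanced if partners gain equally over their best alternatives. Outcomes with both properties are called Nash bargaining solutions. Richert and Cortés [1] compute them with distributed dynamics built on a general method for linear programming. Among the directions they leave open are adversarial agents, time delays, and coalitions of more than two.

The question we address is whether honest agents can still reach a solution among themselves when others lie. An adversary can always pretend to have a good outside option, and no protocol can prevent this. It can also tell different stories to different neighbors, change them forever, and misreport what it has heard. We ask whether these additional powers can be neutralized.

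*Literature review.* Balanced outcomes are computed centrally in [4] and by local dynamics in [1], [3], [5], [6]. The agents in these works follow the prescribed rules. The robustness theory in [2] covers disturbances and link failures, but not persistent arbitrary messages.

Resilient distributed optimization [7], [8] concerns agreement on a common variable, and restricts both the number of faults and the graph. If there are at most $f$ adversaries, more than $3f$ agents, and connectivity above $2f$, the agents can agree on the data [9] and solve any problem centrally. Exchange networks need not be so well connected. Confining the effect of unboundedly many faults is a goal due to [10], achieved for maximal matchings in [11]. Stable matching without payments is treated in [12]. We know of no earlier result of this type for bargaining.

Our dynamics use the messages of [6], where their nonexpansiveness in the maximum norm is a key tool. We smooth them with an exponential penalty [13]. Limiting the influence of each neighbor is a familiar defense, see e.g. [14].

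Our impossibility proof starts from the covering argument of [15]. That argument alone gives no contradiction here, because every finite cover is again a solvable linear program. We instead build an infinite cover with no approximate *measurable* solution, in the spirit of [16]. Lipschitz maps without approximate fixed points are known to exist in infinite dimensions [17]. Ours adapts the path construction of [18], its combination with codes in [19], and self-correction by convolution [20].

*Statement of contributions.* First, we show that dyadic bargaining with time sharing tolerates any set of adversaries (Theorem IV.1). The agents need a common round counter and a bound on the weights. They exchange one number with each neighbor per round, and the delays may be unknown but must be bounded. The error bound holds at every honest agent and is independent of the size of the network. The same mechanism handles box-constrained, penalized linear programs with rows $\pm x_i\pm x_j$ (Proposition IV.4).

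Second, we show that coalitions of three do not always tolerate even one adversary (Theorem V.1). The result concerns round-based protocols without signatures. It allows unlimited memory and messages, private randomness, knowledge of the topology, and arbitrarily slow convergence. The linear program involved has unit costs and a $0/1$ matrix with at most three nonzero entries per row.

## II. Preliminaries

We write $u_+=\max\{u,0\}$, and $[u]_a^b$ for the projection of $u$ onto $[a,b]$. Let $\mathbb N=\{1,2,\dots\}$. Logarithms are natural, and $\|\cdot\|$ is the $\ell^2$ or $L^2$ norm. A binary fraction is a number $p/2^k$ with $p,k$ integers.

### A. Exchange networks

An exchange network $\mathcal G=(\mathcal V,\mathcal E,w)$ consists of finitely many agents $\mathcal V$, a family $\mathcal E$ of coalitions $S\subseteq\mathcal V$ with $|S|\ge2$, and weights $w_S\in[0,1]$. Agents are neighbors if they share a coalition, and $\mathcal N_i$ is the set of neighbors of $i$. Stable payoffs are sought among the solutions of

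$$\min\ \sum_i\alpha_i\quad\text{s.t.}\quad \sum_{i\in S}\alpha_i\ge w_S\ \ \forall S\in\mathcal E,\qquad \alpha\ge0. \tag{1}$$

The network is *dyadic* if all coalitions are pairs. In that case we allow reservation values $r_i\ge0$, equal to zero unless stated otherwise. The best alternative of $i$ to $j$ is

$$\mathtt{ba}_{i\setminus j}=\max\Big\{r_i,\ \max_{k\in\mathcal N_i\setminus j}(w_{ik}-\alpha_k)\Big\}.$$

A *time sharing* assigns $m_{ij}=m_{ji}\ge0$ to each edge so that $m_{i0}:=1-\sum_jm_{ij}\ge0$ for all $i$.

**Definition II.1 (Approximate Nash outcomes).** A time sharing $m$ and payoffs $\alpha\ge r$ form an *$\varepsilon$-Nash outcome* if, for every agent $i$ and edge $ij$,

$$\alpha_i+\alpha_j\ge w_{ij}-\varepsilon, \tag{2a}$$
$$\sum_{k\in\mathcal N_i}m_{ik}(\alpha_i+\alpha_k-w_{ik})_++m_{i0}(\alpha_i-r_i)\le\varepsilon, \tag{2b}$$
$$|(\alpha_i-\mathtt{ba}_{i\setminus j})-(\alpha_j-\mathtt{ba}_{j\setminus i})|\le\varepsilon. \tag{2c}$$
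•

For $\varepsilon=0$, conditions (2a) and (2b) say that $\alpha$ and $m$ solve (1), with lower bounds $r$, and its dual. If moreover $m$ is a matching and $r=0$, we recover the Nash outcomes of [1], since both differences in (2c) vanish on unmatched edges. Whenever the dual has an integral solution, as assumed in [1], that solution can replace $m$ in a $0$-Nash outcome.

### B. Averaging on the infinite cube

Let $X=\{-1,1\}^{\mathbb Z}$, with the uniform product measure and coordinatewise multiplication. The characters $x_S=\prod_{j\in S}x_j$, for finite $S$, form an orthonormal basis of $L^2(X)$. Let $\Omega=X\times X$, with points $\omega=(x,y)$. We regard functions of $x$ as functions on $\Omega$, and write $E$ for integration over $y$.

Identify the coordinates of $y$ with the elements of the free group $\Gamma$ on two generators. Then $\Gamma$ acts on $\Omega$ by permuting these coordinates. The action preserves the measure and is free off a null set. Let $Pf(\omega)$ be the average of $f(g\omega)$ over the two generators and their inverses.

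Kesten [21] proved that the simple random walk operator on $\ell^2(\Gamma)$ has norm $\rho=\sqrt3/2$. In particular, its $n$-step probabilities satisfy $p_n(g)\le\rho^n$. Being torsion-free, $\Gamma$ permutes the nonconstant characters of $y$ freely. Hence

$$\|P^kf-Ef\|\le\rho^k\|f-Ef\|. \tag{3}$$

## III. Adversarial agents

A *protocol* proceeds in rounds $t=1,2,\dots$. In each round, every agent sends a message to each neighbor, updates its state, and outputs a payoff $\alpha_i(t)\in[0,2]$. Its program may depend on its identity and on $(\mathcal V,\mathcal E)$, and may use independent private coins. Of the weights, it is given only those of its own coalitions. An agent knows which neighbor sent a message, but there are no signatures with which to verify relayed statements.

An unknown set $B$ of agents is *adversarial*. These agents know the instance, may collude, and send arbitrary messages. Let $H=\mathcal V\setminus B$, and let $K\subseteq H$ be the honest agents with no adversarial neighbor.

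**Definition III.1 (Resilience).** A vector $\alpha\in[0,2]^H$ is *locally optimal* if $\alpha_K$ solves (1) when only the coalitions meeting $K$ are kept and the other payoffs are held fixed. A protocol is *resilient* to $B$ if, for every strategy of $B$, the distance from $\alpha_H(t)$ to the locally optimal vectors tends to zero in probability. •

This is a weak requirement. It asks for no rate, no fairness, no matching, and no optimality at the neighbors of an adversary. In the dyadic case we obtain much more, in terms of the following network.

**Definition III.2 (Proxy network).** The network $\mathcal G[r]$ consists of the honest agents, the edges among them, and one new *proxy* agent for each edge $ik$ with $i\in H$ and $k\in B$. This proxy is adjacent only to $i$, with weight $w_{ik}$, and has reservation value $r_{ik}\in[0,2]$. •

## IV. Resilient dynamics for dyadic exchange

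### A. Convergence to Nash outcomes

For each neighbor $j$, agent $i$ keeps two registers in $[0,2]$. The register $a_{ij}$ estimates its best alternative to $j$ and is sent to $j$. The register $b_{ij}$ is its record of what $j$ claims.

Let $\hat b_{ij}(t)$ be the value received from $j$. For honest $j$ and $t>\tau$, we assume $\hat b_{ij}(t)=a_{ji}(t-d)$ for some $d\in\{0,\dots,\tau\}$, which may vary with the link and the round. For adversarial $j$, the value is arbitrary.

Given $\eta>0$, define

$$s(u)=\eta\log\frac{1+\sqrt{1+4e^{u/\eta}}}{2}.$$

This is a smooth version of $u_+/2$, the equal share of a surplus $u$. It satisfies

$$e^{s(u)/\eta}=1+e^{(u-s(u))/\eta},\qquad s>0,\qquad 0<s'<\tfrac12. \tag{4}$$

From its own registers, agent $i$ computes shares, offers, and targets,

$$s_{ij}=s(w_{ij}-a_{ij}-b_{ij}),\qquad o_{ij}=w_{ij}-b_{ij}-s_{ij},$$
$$T_{ij}=\eta\log\Big(1+\sum_{k\in\mathcal N_i\setminus j}e^{o_{ik}/\eta}\Big).$$

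The dynamics impose one speed limit $\delta$ on all registers:

$$a_{ij}(t+1)=a_{ij}+\big[[T_{ij}]_0^2-a_{ij}\big]_{-\delta}^{\delta}, \tag{5a}$$
$$b_{ij}(t+1)=b_{ij}+\big[[\hat b_{ij}]_0^2-b_{ij}\big]_{-\delta}^{\delta}. \tag{5b}$$

Epoch $k\ge0$ consists of the rounds $4^k\le t<4^{k+1}$ and uses $\eta=2^{-k}$ and $\delta=\eta^2$. At time $4^{k+1}$, still with this $\eta$, agent $i$ computes

$$\alpha_i=\eta\log\Big(1+\sum_{j\in\mathcal N_i}e^{o_{ij}/\eta}\Big),\qquad \mu_{ij}=e^{(o_{ij}-\alpha_i)/\eta}.$$

Throughout the next epoch it outputs the payoff $\min\{\alpha_i,2\}$ and proposes to spend the fraction $\mu_{ij}$ of its time with $j$. Outputs in epoch $0$ are zero. An honest pair trades for the fraction $m_{ij}=\min\{\mu_{ij},\mu_{ji}\}$. On an edge to a proxy we set $m_{ij}=\mu_{ij}$.

**Theorem IV.1 (Nash outcomes with any number of adversaries).** *Let $\mathcal G$ be dyadic with degrees at most $\Delta$, and set $D=\log(\Delta+1)+5(\tau+2)$. Let the honest agents run (5) from any initial registers in $[0,2]$. For every $B$, every behavior of $B$, and every $t\ge16D^2$, there are reservation values $r$ and payoffs for the proxies that, together with the honest outputs at round $t$, form a $(4D/\sqrt t)$-Nash outcome of $\mathcal G[r]$.*

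The idea is that an adversary cannot make a target move faster than the register chasing it, and on a bounded interval equal speed suffices for capture.

**Lemma IV.2 (Pursuit).** *Suppose that for $t\ge t_0$ the sequences $a,z,\hat z$ lie in $[0,2]$ and satisfy $|z(t+1)-z(t)|\le\delta$, $|\hat z(t)-z(t)|\le\nu$, and*
$$a(t+1)=a(t)+[\hat z(t)-a(t)]_{-\delta}^\delta .$$
*Then $|a(t)-z(t)|\le\nu+\delta$ for $t\ge t_0+2/\delta$.*

*Proof.* Suppose the bound holds at time $t$. If $a(t+1)=\hat z(t)$, then $|a(t+1)-z(t)|\le\nu$. Otherwise $a$ takes a full step, say upward, and
$$z(t)-\nu\le a(t)+\delta=a(t+1)\le\hat z(t)\le z(t)+\nu.$$
In both cases the bound holds at time $t+1$.

If instead $z(t)-a(t)>\nu+\delta$, then $a$ rises by $\delta$ and the new difference exceeds $-\delta$. So $a$ keeps rising until the bound holds, which takes at most $2/\delta$ steps. The other sign is symmetric. ∎

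*Proof of Theorem IV.1.* Let $4^{k+1}\le t<4^{k+2}$, so that the outputs come from epoch $k$. Then $\eta<4/\sqrt t\le1/D$, which gives $\tau\le4^k$ and $\eta\log(\Delta+1)\le1$. Since $o_{ij}\le1$, both $T_{ij}$ and $\alpha_i$ lie in $[0,2]$ and are not truncated. It suffices to prove (2) with $\varepsilon=D\eta$.

*Step 1: tracking.* The function $Q(u,v)=u+s(w_{ij}-u-v)$ has partial derivatives $1-s'$ and $-s'$, so it is 1-Lipschitz in the maximum norm. Since $o_{ij}=w_{ij}-Q(b_{ij},a_{ij})$, every offer moves by at most $\delta$ per round of epoch $k$. So does every target. This holds whatever messages arrive.

From time $4^k+\tau$ on, values received from honest neighbors are within $\tau\delta$ of their current values. The epoch has $3/\delta\ge\tau+2/\delta$ rounds. By Lemma IV.2, at its end every honest $i$ has

$$|a_{ij}-T_{ij}|\le\delta\ \ \text{for all }j,\qquad |b_{ij}-a_{ji}|\le(\tau+1)\delta\ \ \text{for honest }j. \tag{6}$$

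*Step 2: offers agree with payoffs.* By (4) and the definition of $\alpha_i$,
$$e^{(a_{ij}+s_{ij})/\eta}=e^{a_{ij}/\eta}+e^{o_{ij}/\eta},\qquad e^{\alpha_i/\eta}=e^{T_{ij}/\eta}+e^{o_{ij}/\eta}.$$
Comparing these identities using (6) gives

$$|\alpha_i-Q(a_{ij},b_{ij})|\le\delta,\qquad|\alpha_i-T_{ij}-s_{ij}|\le\delta. \tag{7}$$

Give a proxy $j$ adjacent to $i$ the reservation value $b_{ij}$ and the payoff $\alpha_j=b_{ij}+s_{ij}$. With $\zeta=(\tau+2)\delta$, every neighbor $j$ of an honest $i$ in $\mathcal G[r]$ satisfies

$$|o_{ij}-(w_{ij}-\alpha_j)|\le\zeta. \tag{8}$$

For a proxy the left side is zero. For honest $j$ it equals $|Q(b_{ij},a_{ij})-\alpha_j|$, and we use (6), together with (7) at agent $j$. Since $\alpha_i\ge o_{ij}$, condition (2a) follows.

*Step 3: condition (2b).* Put $\mu_{i0}=e^{-\alpha_i/\eta}$, so that $\mu_{i0}+\sum_j\mu_{ij}=1$. Thus $m$ is a time sharing. The entropy of this distribution is at most $\log(\Delta+1)$, that is,
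$$\sum_j\mu_{ij}(\alpha_i-o_{ij})+\mu_{i0}\alpha_i\le\eta\log(\Delta+1).$$
By (8), $\mu_{ji}\ge e^{-2\zeta/\eta}\mu_{ij}$ on honest edges, so $m_{i0}\le\mu_{i0}+2\zeta/\eta$. Also $(\alpha_i+\alpha_j-w_{ij})_+\le\alpha_i-o_{ij}+\zeta$. The left side of (2b) at an honest agent is therefore at most
$$\eta\log(\Delta+1)+\zeta+4\zeta/\eta\le D\eta.$$
At a proxy it equals $\mu_{ij}(\alpha_i-o_{ij})+(1-\mu_{ij})s_{ij}$. Since $1-\mu_{ij}=e^{(T_{ij}-\alpha_i)/\eta}$, (7) bounds this by $\eta\log2+\delta\le D\eta$.

*Step 4: condition (2c).* By (8), $T_{ij}-\mathtt{ba}_{i\setminus j}\in[-\zeta,\ \zeta+\eta\log\Delta]$. With (7), this gives
$$\alpha_i-\mathtt{ba}_{i\setminus j}-s_{ij}\in[-\zeta-\delta,\ \zeta+\delta+\eta\log\Delta].$$
For honest $j$, (4) and (6) give $|s_{ij}-s_{ji}|\le(\tau+1)\delta$. For a proxy, $\alpha_j-\mathtt{ba}_{j\setminus i}=s_{ij}$. In both cases the left side of (2c) is at most $\eta\log\Delta+4\zeta\le D\eta$. ∎

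**Corollary IV.3 (Limits and welfare).** *In the setting of Theorem IV.1:*

*(i) every limit point of the honest outputs extends to a $0$-Nash outcome of some $\mathcal G[r]$, and the protocol is resilient to every $B$;*

*(ii) at round $t\ge16D^2$, the value $\sum m_{ij}w_{ij}$ of the trades between honest agents is at least $\mathrm{OPT}-|H\setminus K|-8D|H|/\sqrt t$, where $\mathrm{OPT}$ is the best value of a time sharing among the honest agents alone.*

*Proof.* All quantities are bounded and the conditions (2) are continuous, so limit points extend to $0$-Nash outcomes. Their payoffs solve the linear program of $\mathcal G[r]$ and hence are locally optimal.

For (ii), let $\varepsilon=4D/\sqrt t$. By (2a) and weak duality, $\mathrm{OPT}\le\sum_{i\in H}(\min\{\alpha_i,1\}+\varepsilon/2)$. Summing (2b) over $H$ shows that the honest trades are worth at least $\sum_{i\in K}\alpha_i-\frac32\varepsilon|H|$. Combine the two bounds. ∎

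The adversaries may keep changing $r$, so (i) asserts convergence to a set. Agents who want a final contract can stop at a round agreed in advance. If the honest subgraph is bipartite, so is $\mathcal G[r]$, and the limit payoffs are supported by an ordinary matching.

### B. Linear programs with two unit entries per row

The same mechanism applies to

$$\min_{x\in[0,1]^{\mathcal V}}\ \sum_if_i(x_i)+\sum_{ij\in\mathcal E}f_{ij}(x_i\pm x_j), \tag{9}$$

where the functions are convex and Lipschitz on $\mathbb R$, and each is known to the agents it involves. This includes box-constrained linear programs whose rows $\pm x_i\pm x_j\ge b$ are enforced by linear penalties.

**Proposition IV.4 (Resilient optimization).** *There is a protocol such that, for any adversaries and bounded delays, every limit point of the honest outputs minimizes (9) over the coordinates in $K$, the others being held fixed.*

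*Proof.* Use the same epochs. Replace each function by its Moreau envelope with parameter $\eta$. The envelope is within $O(\eta)$ of the function and has a $1/\eta$-Lipschitz derivative.

Agent $i$ keeps $x_i$ and records $b_{ij}$ of its neighbors' values, updated as in (5) on $[0,1]$. The target $T_i$ of $x_i$ minimizes, over $u\in[0,1]$, the sum of $\eta u^2/2$ and the smoothed terms involving $i$, evaluated at $x_i=u$ and $x_j=b_{ij}$. The derivative of this sum is strictly increasing in $u$. It does not decrease if $u$ rises by $\delta$ while each $b_{ij}$ moves by at most $\delta$. Hence $T_i$ moves by at most $\delta$ per round.

Agent $i$ outputs $T_i$ at the end of each epoch. In late epochs, Lemma IV.2 gives $|b_{ij}-T_j|\le(\tau+2)\eta^2$ for honest $j$. The outputs therefore satisfy the first-order conditions of the smoothed problem on $K$ up to $O(\eta)$. By convexity they are $O(\eta)$-optimal on $K$. Let $\eta\to0$. ∎

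## V. Impossibility for coalitions of three

**Theorem V.1 (One adversary defeats every protocol).** *There are a finite set of agents, a family of coalitions of size at most three, two agents $h_0,h_1$, and a finite set of weight vectors with the following property. For every protocol as in Section III, even with no delays, there is one of these weight vectors for which the protocol is not resilient to $B=\{h_0\}$ or not resilient to $B=\{h_1\}$.*

We first construct a map with no approximate fixed point and show that it can be evaluated locally. We then encode its fixed-point equation in an infinite exchange network, which one adversary can simulate. A resilient protocol would solve this equation approximately.

### A. A map without approximate fixed points

Let $e_j$ be the standard basis of $\ell^2(\mathbb Z)\supset\ell^2(\mathbb N)$. A *polynomial map* is built from its argument and the vectors $e_j$ by finitely many linear combinations, left and right shifts, coordinatewise products, and operations $(a,b,c)\mapsto\langle a,b\rangle c$.

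**Lemma V.2 (No approximate fixed point).** *Let $\mathbb B$ be the closed ball of radius $2$ in $\ell^2(\mathbb N)$. There is a map $\Theta:\mathbb B\to\ell^2(\mathbb N)$ such that*

*(i) $\sum_j|\Theta(a)_j|\le2$ for all $a$;*

*(ii) $\inf_{a\in\mathbb B}\|a-\Theta(a)\|>0$;*

*(iii) $\Theta$ is a uniform limit of polynomial maps on $\mathbb B$.*

*Proof.* Let $\gamma:[1,\infty)\to\ell^2(\mathbb N)$ interpolate linearly between the points $\gamma(j)=e_j$. Let $C=\{\lambda\gamma(s):\lambda\ge0,\ s\ge1\}$. These are the nonnegative sequences supported on at most two consecutive indices, and $\lambda$ is the sum of the entries. Define
$$R(a)_j=\Big(a_j-\big(\textstyle\sum_{|k-j|>1}a_k^2\big)^{1/2}\Big)_+ .$$
Two nonadjacent entries of $R(a)$ cannot both be positive. So $R$ maps into $C$, is Lipschitz, and fixes $C$ pointwise. Also $R(a)_j\le|a_j|$.

With $\Lambda(\lambda)=[3\lambda-1]_0^1$ and $\vartheta(\lambda)=[6\lambda-5]_{-1}^1$, define, for all $a\in\ell^2(\mathbb N)$,

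$$G(\lambda\gamma(s))=\Lambda(\lambda)\,\gamma(\max\{1,s+\vartheta(\lambda)\}),$$
$$\sigma(a)=\big(\min\{1-6\|a-a_1e_1\|,\ 2-3\|a\|\}\big)_+,$$
$$\Theta(a)=G(R(a))+\sigma(a)e_1 .$$

Claim (i) is immediate. Moreover, $\Theta$ maps into $C$. To see this, suppose $\sigma(a)>0$ and write $R(a)=\lambda\gamma(s)$. If $R(a)_1=0$, then $\lambda<1/3$ and $G(R(a))=0$. If $R(a)_1>0$, then $s<2$ and $\lambda<5/6$. Thus $\vartheta\le0$, and $G(R(a))$ is supported on $\{1,2\}$.

*Proof of (ii).* Suppose first that $a=\lambda\gamma(s)\in C$ is a fixed point.

- If $\sigma(a)=0$, then $a\ne0$ and $\lambda=\Lambda(\lambda)$, so $\lambda\in\{1/2,1\}$. The value $\lambda=1$ gives $s=s+1$. The value $\lambda=1/2$ forces $s=1$, and then $\sigma(a)=1/2$. Both are contradictions.
- If $\sigma(a)>0$, then $a_1>0$, so $s<2$ and $\vartheta\le0$. Summing the entries gives $\lambda=\Lambda+\sigma>\Lambda$. The second coordinate gives $\lambda(s-1)\le\Lambda(s-1)$, so $s=1$. But then $\lambda<2/3$ and $\Lambda+\sigma=1$, again a contradiction.

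On $C$, the quantity $\|a-\Theta(a)\|$ is thus a positive continuous function of $(\lambda,s)$. It is 1-periodic in $s\ge3$, so it is bounded away from zero for $\lambda\le3$.

Now suppose $\|a-\Theta(a)\|\to0$ along a sequence in $\mathbb B$. Since $R$ is Lipschitz and fixes $\Theta(a)$, the points $c=R(a)$ satisfy $\|c-a\|\to0$. Hence $\Theta(c)-\Theta(a)=(\sigma(c)-\sigma(a))e_1\to0$, and $\|c-\Theta(c)\|\to0$. This is impossible, because $c\in C$ has $\lambda\le3$.

*Proof of (iii).* The entry $G(\lambda\gamma(s))_j$ vanishes unless $\lambda>1/3$ and $|s-j|<2$. Consequently, for $c\in C$, the entry $G(c)_j$ is unchanged when the entries of $c$ outside $\{j-2,\dots,j+2\}$ are erased: if a nonzero entry is erased, both values are zero. For $j\ge4$ we therefore have
$$\Theta(a)_j=\psi(a_{j-3},\dots,a_{j+3},\|a\|^2),$$
where $\psi$ is continuous on a compact domain and does not depend on $j$.

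The function $\psi$ vanishes when $q_j:=\sum_{|i|\le3}a_{j+i}^2\le1/36$. So $\psi=q_j\psi_1$ with $\psi_1$ continuous. Replace $\psi_1$ by a polynomial within $\theta$ of it, and apply the resulting formula at all $j\in\mathbb Z$. This is a polynomial map. Its error on the coordinates $j\ge4$ is at most $\theta\sum_jq_j\le28\theta$, and it is exact for $j\le-3$. The six remaining errors are continuous functions of $a_1,\dots,a_6$ and $\|a\|^2$. They can be made arbitrarily small by adding polynomial multiples of the corresponding $e_j$. ∎

### B. Local evaluation

A *local map* acts on bounded measurable functions on $\Omega$ by

$$\Phi(f)(\omega)=\varphi\big(\beta(\omega),f(g_1\omega),\dots,f(g_n\omega)\big). \tag{10}$$

Here $\beta$ is Borel and takes finitely many values, the $g_i$ are measure-preserving Borel bijections of $\Omega$, and each $\varphi(\beta,\cdot)$ is locally Lipschitz. Local maps are closed under composition, sums, and pointwise products. They are Lipschitz in $L^2$ on uniformly bounded sets of functions. The operator $P$ is local.

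**Proposition V.3 (A local equation without approximate solutions).** *Let $\mathcal F$ be the set of measurable functions $X\to[0,1]$. There are $\delta_0>0$ and $\Xi:\mathcal F\to\mathcal F$ with $\|f-\Xi(f)\|\ge\delta_0$ for all $f\in\mathcal F$. For each $\theta>0$, there is a $[0,1]$-valued local map $\Phi_0$ with $\|\Phi_0(f)-\Xi(f)\|\le\theta$ for all $f\in\mathcal F$.*

*Proof.* Identify $a\in\ell^2(\mathbb Z)$ with $\sum_ja_jx_j\in L^2(X)$, and let $\Pi$ be the orthogonal projection onto $\ell^2(\mathbb N)$. For $f\in\mathcal F$, put
$$a=\Pi(4f-2)\in\mathbb B,\qquad \Xi(f)=\tfrac12+\tfrac14\Theta(a).$$
By Lemma V.2(i), $\Xi(f)\in\mathcal F$. Applying $\Pi$ gives $\|f-\Xi(f)\|\ge\frac14\|a-\Theta(a)\|$, which is bounded away from zero.

Next we express the operations of a polynomial map through local maps and $E$. Each $e_j=x_j$ takes two values. A shift of the coefficients is induced by a shift of the coordinates of $x$. For functions $f,f'$ on $X$,
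$$\langle f,f'\rangle=E[f(y)f'(y)],\qquad \sum_S\hat f(S)\hat f'(S)\,x_S=E[f(y)f'(xy)].$$
These formulas use the measure-preserving bijections $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(xy,y)$. They extend every polynomial map to a map on $L^2(X)$ that is Lipschitz on bounded sets.

To approximate $\Pi$, let $\nu(y)_j=y_j$ for $j\le0$ and $\nu(y)_j=\max\{y_{2j-1},y_{2j}\}$ for $j\ge1$. The map $(x,y)\mapsto(x\nu(y),y)$ is a measure-preserving bijection. The operator $f\mapsto E[f(x\nu(y))]$ multiplies $x_S$ by $2^{-|S|}$ if $S\subset\mathbb N$, and by zero otherwise. Its eigenvalue $1/2$ is isolated and has eigenspace $\ell^2(\mathbb N)$. So $\Pi$ is a limit, in operator norm, of polynomials in this operator.

By Lemma V.2(iii), some finite expression built from local operations and $E$ is therefore within $\theta/2$ of $\Xi$ on $\mathcal F$. Projecting its values onto $[0,1]$ does not increase the error.

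Fix this expression and replace every $E$ by $P^k$. The result is a local map. Neither $E$ nor $P$ increases the supremum norm, so all intermediate functions are bounded uniformly in $k$ and $f$. By (3) and the Lipschitz property, the additional error tends to zero uniformly on $\mathcal F$ as $k\to\infty$. ∎

### C. From convex potentials to coalitions

A *gadget* is a finite family of coalitions of size two or three, with nonnegative weights, on some *terminal* and some *internal* agents. No coalition contains two terminals. Its *cost* is the least total payoff of the internal agents that satisfies its constraints in (1), as a function of the terminal payoffs. Weights may exceed one for now.

A *potential* is a function
$$\Psi(u,v)=c\,(v-qu-b)_++pu+p'v$$
with $c\ge1$, $q$, $p$, $p'$ integers and $b$ real. Unlike the terms of (9), it may amplify $u$ by a factor $|q|>1$.

**Lemma V.4 (Coalitions of three realize every potential).** *Fix $c,q,p,p'$ and positive binary fractions $\lambda,\lambda'$. For every sufficiently small power of two $\kappa$, there is a gadget with two terminals whose cost, for $u,v\ge0$, is*
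$$\mathrm{const}+\kappa\Psi(\bar u,\bar v)-\lambda\bar u-\lambda'\bar v,$$
*where $\bar u=\min\{u,1\}$ and $\bar v=\min\{v,1\}$. Only its weights depend on $b$.*

*Proof.* We first build *loads*. For $A>0$ and $k\ge1$, we claim there is a gadget with one terminal $u$ and cost $\mathrm{const}-2^{-k}\tilde u$, where $\tilde u=\min\{u,A\}$.

By induction, attach the loads $2^{-1},\dots,2^{-(k-1)}$ to each of three new agents. Up to a constant, a payoff $z$ to one of them then costs at least $2^{1-k}z$, with equality on $[0,A]$. Impose
$$u+z_1+z_2\ge A,\qquad z_2+z_3\ge A,\qquad z_3+z_1\ge A.$$
These constraints and $z\ge0$ imply $z_1+z_2+z_3\ge(3A-\tilde u)/2$. Equality holds at $z_1=z_2=(A-\tilde u)/2$ and $z_3=(A+\tilde u)/2$, which proves the claim.

Sums of loads give any nonnegative binary fraction. We can thus give an internal agent any *price* that is a binary fraction in $(0,1]$. This means that its cost is at least the price times its payoff, with equality on $[0,A]$.

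Now start from $z_1=(1-u)_+=1-\bar u$ and $z_2=(1-v)_+=1-\bar v$. Append steps of the form $z_k=(w_k-z_i)_+$ or $z_k=(w_k-z_i-z_j)_+$, with distinct $i,j<k$. For large $w_k$ the positive parts are inactive, so these steps can negate, copy, and add, up to constants. They can therefore produce $z_{n-1}=A'-\bar v+q\bar u$ with $A'\ge b$. A last step with $w_n=A'-b$ gives $z_n=(\bar v-q\bar u-b)_+$.

Represent step $k$ by an internal agent and a coalition of weight $w_k$ containing that agent and its inputs, with $w_1=w_2=1$. Give the agent the price $c_k=8^{n-k}\kappa c$, with $A$ above all the values $z_k$.

We claim that $z$ has least cost. Let $z'$ be feasible, and let $d_k\ge0$ be the excess of $z'_k$ over the lower bound set by its own inputs. Induction gives $|z'_k-z_k|\le\sum_{j\le k}2^{k-j}d_j$, and hence $z'_k-z_k\ge d_k-\sum_{j<k}2^{k-j}d_j$. Therefore
$$\sum_kc_k(z'_k-z_k)\ge\Big(1-\sum_{i\ge1}4^{-i}\Big)\sum_jc_jd_j\ge0 .$$

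The cost is thus $\mathrm{const}+\kappa cz_n+\kappa(n_1\bar u+n_2\bar v)$, with integers $n_1,n_2$ independent of $\kappa$ and $b$. Finally, attach to the terminals the loads $\lambda+\kappa(n_1-p)$ and $\lambda'+\kappa(n_2-p')$, with $A=1$. For small $\kappa$ these loads are positive and all prices are at most one. ∎

### B. Construction of the network

*Parameters.* Take $\delta_0$ and $\Xi$ from Proposition V.3, and take $\Phi_0$ for $\theta=\delta_0/7$. By (10), there is $L_0$ such that $\|\Phi_0(f)-\Phi_0(f')\|\le L_0\|f-f'\|$ for all $[0,1]$-valued functions on $\Omega$. We choose $L_0$ from the pointwise Lipschitz bound, so that the inequality also holds for random functions when the norm averages over their randomness.

Choose $k$ with $L_0\rho^k\le\theta$, and write $\Phi=\Phi_0\circ P^k$ in the form (10). Let the integer $L\ge1$ be a Lipschitz constant of every $\varphi(\beta,\cdot)$ on $[0,1]^n$ in the maximum norm. For a fine enough finite grid $\mathcal Q\subset[0,1]^n$,

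$$\Big|\varphi(\beta,u)-\max_{p\in\mathcal Q}\Big[\min_{i,\pm}\big(\varphi(\beta,p)\pm L(u_i-p_i)\big)\Big]_0^1\Big|\le\theta. \tag{11}$$

Indeed, the inner minimum lies between $\varphi(\beta,u)-2L\|u-p\|_\infty$ and $\varphi(\beta,u)$.

Let $N\ge4$ be a power of two, chosen below. Enumerate the coordinates of $y$ as a sequence. Define $\iota_1,\dots,\iota_N:\Omega\to\Omega$ by keeping $x$ and prefixing to $y$ each of the $N$ words of length $\log_2N$. These maps are injective, their images partition $\Omega$, and

$$\frac1N\sum_{l=1}^N\int f\circ\iota_l=\int f. \tag{12}$$

*Gates and wires.* For each $\omega\in\Omega$, create gates $F(\omega)$, $C_i(\omega)$ for $i\le n$, $M_p(\omega)$ for $p\in\mathcal Q$, and $Z(\omega)$. Join them by directed wires as in the table below. Each wire is a path of three links through two *relays*. Gates and relays are called *nodes* and hold values in $[0,1]$.

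In the table, $v$ is the value of the node. The letter $u$ ranges over the values at the tails of its incoming links. On the two wires from $C_i(\omega)$ to $M_p(\omega)$, we put $\ell(u)=\varphi(\beta(\omega),p)\pm L(u-p_i)$, one wire for each sign.

| Node | Wires from | Sum of incoming potentials | Rule |
|---|---|---|---|
| relay | — | $c\lvert v-u\rvert$ | $v=u$ |
| $C_i(\omega)$ | $F(g_i\omega)$ | $c\lvert v-u\rvert$ | $v=u$ |
| $M_p(\omega)$ | each $C_i(\omega)$, twice | $2c\sum(v-\ell(u))_+-cv$ | $v=[\min\ell(u)]_0^1$ |
| $Z(\omega)$ | each $M_p(\omega)$ | $2c\sum(u-v)_++cv$ | $v=\max u$ |
| $F(\omega)$ | each $Z(\iota_l\omega)$ | $\sum\lvert v-u\rvert$ | quartile rule |

The *quartile rule* says that at least $N/4$ inputs are $\ge v$ and at least $N/4$ are $\le v$. The terms $\pm cv$ are assigned to one incoming link. Every link then carries a potential as in Section V-C.

Choose the integers $c$ layer by layer, going backward from the $F$ gates. At each node other than an $F$ gate, take $c$ larger than the total Lipschitz constant, in that node's value, of its outgoing potentials. Each $Z$ gate has exactly one outgoing wire, so these choices do not depend on $N$. Neither does the total Lipschitz constant $L_1$ of the potentials leaving an $F$ gate. Fix $N\ge2L_1$.

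**Lemma V.5 (Optimal nodes obey their rules).** *If the value of a node minimizes over $[0,1]$ the sum of the potentials on its links, with the adjacent values fixed, then it obeys its rule.*

*Proof.* At a node other than an $F$ gate, the incoming sum is minimized at the value given by the rule. It grows with slope at least $c$ away from that value, and the outgoing potentials have smaller total slope.

At an $F$ gate, suppose fewer than $N/4$ inputs are $\ge v$. Then $v>0$, and lowering $v$ reduces the incoming sum at a rate greater than $N/2\ge L_1$. This contradicts optimality. The other side is symmetric. ∎

*The infinite network.* Make every node an agent. At each node, split $1$ into positive binary fractions, one for each incident link, in a way that does not depend on $\omega$. Replace each link by the gadget of Lemma V.4, using these fractions as $\lambda,\lambda'$ and a common $\kappa$. If a node has payoff $\alpha$, its payoff plus the costs of its gadgets equals

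$$\mathrm{const}+(\alpha-\bar\alpha)+\kappa\sum\Psi, \tag{13}$$

where the potentials are evaluated at the payoffs truncated at one. We call these truncated payoffs the values of the nodes.

The wires have finitely many *types*. In the four layers these are indexed by $i$, by $(i,p,\pm)$, by $p$, and by $l$. Wires of one type have the same coalition structure, and each gate meets at most one wire of each type. Call the $F$ and $M$ gates *even* and the others *odd*. Every wire joins gates of opposite parity.

Whenever a gate lacks a wire of some type, attach one with all weights zero, ending at a new gate of opposite parity. Repeat this indefinitely. The new constraints are vacuous, and now every gate meets exactly one wire of each type. Only finitely many weights occur. Dividing by the largest puts them in $[0,1]$ and only changes the unit of payoff, so we keep the present unit.

*The finite network.* Take two agents $h_0,h_1$ and join them by one wire of each type, with its even end at $h_0$. Each gate of the infinite network defines a weight vector for this network, by copying the weights of its wires. These finitely many vectors are the ones in Theorem V.1.

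### C. Proof of the impossibility theorem

*Proof of Theorem V.1.* Suppose some protocol is resilient to both $\{h_0\}$ and $\{h_1\}$ for all these weight vectors.

*Step 1: unfolding.* Every agent of the infinite network is a copy of an agent of the finite one, with corresponding coalitions and neighbors. Let each copy run the program of its original, with its own weights and independent coins.

Fix an even gate and give the finite network the weights of that gate. Let the adversary $h_1$ simulate the rest of the infinite network, sending along each wire what the gate at the far end would send. The honest agents then have the same joint law as their copies around the chosen gate.

The set $K$ contains $h_0$, the nearer relay of each wire, and all internal agents of the gadgets incident to these nodes. At a locally optimal vector, each of these nodes minimizes its payoff plus the costs of its gadgets. For a node in the table this quantity is (13), so the node obeys its rule by Lemma V.5. The distance from a value to the set allowed by its rule is a continuous function of the payoffs. By resilience, it tends to zero in probability.

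The same argument applies to odd gates, with $h_0$ adversarial. Every relay is the nearer one for one of its two gates. Thus all rules in the table hold asymptotically, for every $\omega$.

*Step 2: passing to norms.* Let $F_t(\omega)$ and $Z_t(\omega)$ be the values of the gates at round $t$. From now on, $\|\cdot\|$ is the root mean square over $\omega$ and the coins. These averages are well defined. The joint law of any finite collection of outputs used below is determined by the isomorphism type of a bounded labeled part of the network. There are finitely many such types, and each occurs on a Borel set of $\omega$.

Step 1, (11), and dominated convergence give

$$\|Z_t-\Phi(F_t)\|\le\theta+o(1). \tag{14}$$

If $v$ obeys the quartile rule for inputs $u_1,\dots,u_N$, then $(v-\xi)^2\le\frac4N\sum_l(u_l-\xi)^2$ for every real $\xi$. The maps $\iota_l$ preserve $x$. So Step 1 and (12) give, uniformly in $\xi\in\mathcal F$,

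$$\|F_t-\xi\|\le2\|Z_t-\xi\|+o(1). \tag{15}$$

*Step 3: averaging.* Let $F'$ be the mean of $F_t$ over the coins, let $F''=F_t-F'$, and let $f_t=EF'\in\mathcal F$. By (3), $\|P^kF'-f_t\|\le\rho^k/2$. We show the same bound for $\|P^kF''\|$, which is zero for a deterministic protocol.

For $g\in\Gamma$, let $\chi(g)=\int\operatorname{Cov}(F_t(\omega),F_t(g\omega))\,d\omega$. The network has bounded degree, so for fixed $t$ each $F_t(\omega)$ is independent of all but boundedly many $F_t(\omega')$. Since $\Gamma$ acts freely almost everywhere, $A_t:=\sum_g|\chi(g)|<\infty$. Therefore
$$d_j:=\|P^jF''\|^2=\sum_gp_{2j}(g)\chi(g)\le A_t\rho^{2j}.$$
As $P$ is symmetric, the Cauchy–Schwarz inequality gives $d_j^2\le d_{j-1}d_{j+1}$. A single ratio $d_{j+1}/d_j>\rho^2$ would thus bound all later ratios from below and contradict the last display. Hence $\|P^kF''\|\le\rho^k\|F''\|\le\rho^k/2$.

It follows that $\|P^kF_t-f_t\|\le\rho^k$, and so

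$$\|\Phi(F_t)-\Xi(f_t)\|\le L_0\rho^k+\|\Phi_0(f_t)-\Xi(f_t)\|\le2\theta. \tag{16}$$

*Step 4: contradiction.* Jensen's inequality and (14)–(16) yield
$$\delta_0\le\|f_t-\Xi(f_t)\|\le\|F_t-\Xi(f_t)\|\le6\theta+o(1).$$
Since $6\theta<\delta_0$, this fails for large $t$. ∎

**Remark V.6 (General linear programs).** Problem (1) has the information structure of [1]: each agent controls one variable and knows the rows in which it appears. Without adversaries, the saddle-point dynamics of [1], [2] solve it. Theorem V.1 shows that no round-based implementation of those dynamics, whatever filtering or fault detection it adds within the model of Section III, is resilient on all linear programs. The example is sparse, since removing $h_0$ and $h_1$ disconnects it. By [9], some such restriction is necessary. •

## VI. Conclusions and future work

We have studied exchange networks in which some agents behave arbitrarily. With coalitions of two, time sharing, and bounded delays, a common speed limit reduces any set of adversaries to ordinary agents with outside options, up to an error that vanishes at a rate independent of the network size. With coalitions of three, there is a network on which one adversary prevents every round-based protocol without signatures from attaining even asymptotic local optimality.

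We do not know whether the rate $t^{-1/2}$ is optimal. It would also be of interest to determine when the honest payoffs can be made to converge to a single point, and to classify all constraint matrices that admit resilient protocols.

## References

[1] D. Richert and J. Cortés, "Distributed linear programming and bargaining in exchange networks," in *American Control Conference*, 2013.

[2] D. Richert and J. Cortés, "Robust distributed linear programming," *IEEE Transactions on Automatic Control*, vol. 60, 2015. arXiv:1409.7140.

[3] D. Richert and J. Cortés, "Distributed bargaining in dyadic-exchange networks," *IEEE Transactions on Control of Network Systems*, vol. 3, 2016. arXiv:1406.0533.

[4] J. Kleinberg and É. Tardos, "Balanced outcomes in social exchange networks," in *ACM Symposium on Theory of Computing*, 2008.

[5] Y. Azar, B. Birnbaum, L. E. Celis, N. R. Devanur, and Y. Peres, "Convergence of local dynamics to balanced outcomes in exchange networks," in *IEEE Symposium on Foundations of Computer Science*, 2009.

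[6] M. Bayati, C. Borgs, J. Chayes, Y. Kanoria, and A. Montanari, "Bargaining dynamics in exchange networks," *Journal of Economic Theory*, vol. 156, 2015. arXiv:1004.2079.

[7] L. Su and N. Vaidya, "Byzantine multi-agent optimization: Part I," 2015. arXiv:1506.04681.

[8] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[9] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, vol. 3, 1982.

[10] M. Nesterenko and A. Arora, "Tolerance to unbounded Byzantine faults," in *IEEE Symposium on Reliable Distributed Systems*, 2002.

[11] S. Dubois, S. Tixeuil, and N. Zhu, "The Byzantine brides problem," in *Fun with Algorithms*, 2012.

[12] A. Constantinescu, M. Dufay, D. Ghinea, and R. Wattenhofer, "Byzantine stable matching," in *ACM Symposium on Principles of Distributed Computing*, 2025.

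[13] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Mathematical Programming*, vol. 67, 1994.

[14] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[15] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

[16] A. Bernshteyn, "Distributed algorithms, the Lovász Local Lemma, and descriptive combinatorics," *Inventiones Mathematicae*, vol. 233, 2023.

[17] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society*, vol. 93, 1985.

[18] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, 1989.

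[19] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *IEEE Symposium on Foundations of Computer Science*, 2016.

[20] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *Journal of Computer and System Sciences*, vol. 47, 1993.

[21] H. Kesten, "Symmetric random walks on groups," *Transactions of the American Mathematical Society*, vol. 92, 1959.
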